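# Leakage of Argument Structure in Cyclic Multi-Context Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Contexts that reason together should find the statuses of their shared literals, communicate little, and keep their arguments private. Acyclic multi-context systems can do all three. We show that cyclic ones in general cannot, when privacy is information-theoretic.

Let two contexts import $k$ literals from each other. With a trusted referee and $C$ bits of communication, $k^4\le C\le 2^{o(k)}$, the least worst-case leakage of an error-free protocol is $(1+o(1))\,k\log(k/\log C)$ bits. Without a referee it is $(1+o(1))\,k\log k$, even with unlimited communication. These bounds are proved for systems without negation and for systems without circular support. The lower bounds therefore also apply to protocols for all systems.

For arbitrary systems and every topology, zero leakage with a referee costs $2^{\Theta(\kappa)}$ bits up to a polynomial factor. Here $\kappa$ is the largest number of literals that a context imports along cycles.

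## Introduction

Argumentation is a natural way to reason with knowledge held by several agents. Each agent, or context, builds arguments from its own rules and asks the others about the literals it imports. Distributed formalisms of this kind were developed for defeasible logic programming (Thimm and Kern-Isberner 2008) and for ambient intelligence (Bikakis and Antoniou 2010).

We start from the work of Frtús (2014), who gives distributed argument games for the conflict resolution based semantics of Baláž, Frtús, and Homola (2013). He requires that distribution preserve the semantics, that communication be small, and that the structure of arguments stay inside the contexts. His games cover acyclic systems, and cyclic systems are left open.

One can handle a cycle by passing partial results around until nothing changes. Such a procedure sends no rule and no argument, but the order in which literals get decided shows how they depend on each other. We ask whether any protocol can avoid this.

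Our main result is that it cannot, and we determine how much must be revealed. On suitable systems of polynomial size, every error-free protocol of polynomial cost tells one context almost the whole program of the other, although the final statuses tell it almost nothing. A trusted referee does not prevent this. We then turn to arbitrary topologies and characterize those on which zero leakage is possible at polynomial cost. Finally, for two computationally bounded contexts given by tables, we show that cheap private reasoning is equivalent to single-server private information retrieval (PIR).

The closest earlier results come from cryptography. Kushilevitz (1992) and Ada et al. (2014) showed that privacy can make communication exponentially more expensive. One private look-up in a table requires sending the table (Chor et al. 1998). Jain, Radhakrishnan, and Sen (2002) proved a quantitative form of this, and Damgård, Larsen, and Nielsen (2019) used the idea against protocols with correlated randomness. Our lower bound builds on it too. The new step is to force many nested look-ups through the same $k$ literals, each decided only once, while the final statuses are given away for free. Privacy of inferences in multi-context systems was studied by Faber (2012), and cryptographic protocols for distributed constraint reasoning by Léauté and Faltings (2013).

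The next two sections fix the semantics and define leakage. We then treat two contexts, arbitrary topologies, and computationally bounded contexts. All proofs are in the appendix. Logarithms are binary.

## Preliminaries

### Conflict Resolution based Semantics

We recall the notions of Frtús (2014). Literals are built with classical negation $\neg$ and default negation $\sim$. A program consists of strict rules ($\to$) and defeasible rules ($\Rightarrow$). An *argument* is a finite derivation by rules from default literals. Its *vulnerabilities* are the defeasible rules and default literals it uses. A *conflict* is a pair of arguments with complementary conclusions. A *conflict resolution* $R=(\{A,B\},V)$ proposes to settle a conflict by defeating a vulnerability $V$ of $A$ or $B$. A *strategy* is a finite set of conflict resolutions.

In a *multi-context system* every atom belongs to one context, and every context has a program and a strategy. We write $P_i$ for the program and strategy of context $i$. Rule heads are local, while bodies may contain *foreign* literals. A *contextual argument* uses the rules of one context and may have foreign literals as leaves. These leaves are not counted among its vulnerabilities. Strategies refer to contextual arguments.

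The *conditions* of $R=(\{A,B\},V)$ are the foreign leaves and vulnerabilities of $A$ and $B$, where $V$ itself is included only if it occurs in both arguments.

**Definition 1 (Status).** The sets In and Out are the least solution of the following equivalences. Everything else is Undec.

- **(S1)** A vulnerability $V$ is Out iff some resolution defeating $V$ has all its conditions In. It is In iff every such resolution has a condition that is Out.
- **(S2)** A literal is In iff some argument for it in the union of the programs has all its vulnerabilities In. It is Out iff every such argument has a vulnerability that is Out.

For one context these are the statuses given by the grounded extension (Dung 1995), so In means skeptically entailed under complete semantics. Foreign literals are treated as further conditions of a resolution, as in the contextual games of Frtús.

### Topology of a Multi-Context System

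**Definition 2 (Topology).** For each imported literal and each context importing it, there is a *link* from the owner to the importer. The resulting directed multigraph is the *topology*. The *feedback imports* and *feedback exports* of a context are its entering and leaving links that lie on a directed cycle.

The topology is public, and a context need not use all its links. We write $K$ for the number of links and assume that no context is isolated. By $T_k$ we denote the topology with two contexts and $k$ links in each direction.

**Definition 3 (Basic Classes).** A system is *definite* iff it contains no negation of either kind. A link $e$ *supports* a link $e'$ iff some contextual argument for $e'$ has $e$ as a leaf. A system is *non-circular* iff support is acyclic. The definite systems and the non-circular systems are the two *basic classes*.

Both classes allow arbitrary topologies. For instance, the cyclic Example 7 of Frtús (2014) is non-circular. Definite systems have no conflicts, so lower bounds for them concern credulous and skeptical reasoning alike.

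Let $z$ assign statuses to the links entering context $i$. Let $W_i(z)$ be the least solution of (S1) for the vulnerabilities of that context. Define statuses $f_i(z)$ of the leaving links, using $z$ and $W_i(z)$, by

- **(S2′)** A link is In iff some contextual argument for it has all vulnerabilities and foreign leaves In. It is Out iff each such argument has a vulnerability or foreign leaf that is Out.

The context can compute $f_i$ on its own.

**Lemma 1.** *In every system, if $z$ gives the statuses of the links entering $i$, then $f_i(z)$ gives those of the links leaving $i$. In a basic class the maps $f_i$ are monotone, and the statuses of the links are their least joint fixed point. For non-circular systems the order puts $\bot=$ Undec below In and Out. For definite systems it puts $\bot=$ Out below In.*

A link whose current value is not $\bot$ is called *decided*.

## Protocols and Leakage

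An argument game is one way of organizing communication. To obtain lower bounds we allow any other way as well.

**Definition 4 (Protocol).** In a *protocol* for a topology and a class of systems, context $i$ starts with $P_i$ and must output the statuses $Y_i$ of its entering links. Contexts use private channels and random coins. They may also talk to a trusted *referee*, who has no input and may hand out correlated random strings in advance for free.

The protocol has *error* $\varepsilon\le 1/2$ iff on every system of the class all outputs are correct with probability at least $1-\varepsilon$. It has *cost* $C$ iff the message history of each context, including addresses and delimiters, takes at most $C$ bits.

Contexts follow the protocol and do not collude. Local computation is free. The *view* $Z_i$ of context $i$ consists of $P_i$, its randomness, and its sequence of messages. There are no clocks.

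We measure what the view says about the other contexts beyond the required output, in the spirit of Bar-Yehuda et al. (1993).

**Definition 5 (Leakage).** The *leakage to context $i$* is
$$\Lambda_i=\sup I\big(Z_i\,;\,(P_j)_{j\ne i}\ \big|\ P_i,Y_i\big),$$
where $I$ is mutual information and the supremum is over finitely supported distributions on the systems of the class. The leakage of the protocol is $\max_i\Lambda_i$.

In an acyclic topology the contexts can send their final statuses in topological order. This has cost polynomial in $K$ and leakage zero.

**Example 1.** Consider two systems with topology $T_2$.

| Context 1 | Context 2, first system | Context 2, second system |
|---|---|---|
| $\Rightarrow a$ | $a\Rightarrow b$ | $a\Rightarrow d$ |
| $b\Rightarrow c$ | $c\Rightarrow d$ | $c\Rightarrow b$ |
| $d\Rightarrow c$ | | |

All four literals are In in both systems. When the contexts iterate, context 1 sees whether $b$ or $d$ arrives first. It thus learns the program of context 2.

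## Leakage of Cyclic Systems

In Example 1, context 1 learns which of its exports triggers which of its imports. The following notion describes all such dependencies that a topology permits.

**Definition 6 (Routing).** A *routing* for context $i$ is a map $\rho$ that sends each feedback import to a feedback export or to $0$, such that walks can be chosen as follows.

- For each $e$ with $\rho(e)\neq0$, a walk begins with the link $\rho(e)$, ends with $e$, and does not visit $i$ in between.
- Walks with different first links share no link.

The set of routings is denoted by $\mathcal R_i$.

If $i$ has $k$ feedback imports, every subset of them is $\rho^{-1}(0)$ for some routing. Indeed, route the remaining imports along one spanning out-tree of the strongly connected component, rooted at $i$. Hence $|\mathcal R_i|\ge2^k$.

Let $M_i$ consist of the messages of context $i$ and the random string it was given in advance. We say that $i$ *discloses at most $B$ bits* iff $I(M_i;P_i)\le B$ whenever $P_i$ is independent of the other contexts. In a protocol of cost $C$, every context discloses at most $C$ bits.

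All our lower bounds on leakage come from the next proposition.

**Proposition 1.** *Let context $i$ have $k\ge2$ feedback imports. Let $\psi$ map its feedback exports to $\{1,\dots,m\}$, where $m\le k$, and put $\psi(0)=0$. Let $N=|\{\psi\circ\rho:\rho\in\mathcal R_i\}|$. If a protocol for a basic class has error $\varepsilon$ and context $i$ discloses at most $B\ge1$ bits, then*
$$\Lambda_i\ \ge\ (1-2\varepsilon)\log N-m\big(\log B+O(\log k)\big).$$
*This holds already on programs of size $B\cdot K^{O(1)}$.*

Intuitively, context $i$ releases its exports in $m$ stages. Before each stage it looks up the current set of accepted imports in a private table. A correct protocol must check these $m$ entries. It can check only about $B$ entries in all, so the view of $i$ almost identifies them.

### Protocols with a Referee

The following trade-off is our main result.

**Theorem 1.** *Fix a basic class.*

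1. *Let $2\le k\le C\le2^k$ and $r=k/\log C$. Every protocol for $T_k$ with cost $C$ and error $\varepsilon$ leaks at least*
$$(1-2\varepsilon)\,k\log r-O(k)$$
*bits to each context, already on programs of size $C\cdot k^{O(1)}$.*
2. *There is a constant $c$ such that every topology has, for each $C\ge cK^3$, an error-free protocol of cost $C$ with a referee. It leaks at most*
$$k\,(\log r+\log\log r+5)$$
*bits to each context, where $k$ is the number of feedback imports of that context and $r=\max(4,k/\log C)$.*

*In particular, for $k^4\le C\le2^{o(k)}$ the least leakage of an error-free protocol for $T_k$ is $(1+o(1))\,k\log(k/\log C)$.*

**Example 2.** Take $m=\lfloor\sqrt k\rfloor$ in the proof of Proposition 1 for $T_k$. In the definite case, context 2 has $O(k)$ rules with at most one premise each, and its program carries about $\frac12k\log k$ bits of information. With probability at least $1-k^{-2}$, all links are In. Yet after any error-free protocol of polynomial cost, context 1 knows all but $O(\sqrt k\log k)$ bits of that program.

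### Protocols without a Referee

When two contexts talk only to each other, a longer dialogue does not help.

**Theorem 2.** *Fix a basic class. Consider a protocol for $T_k$ with error $\varepsilon$ and arbitrary cost, which uses public and private coins but no referee. Then*
$$\Lambda_1\ \ge\ (1-2\varepsilon)\,k\log\frac{k}{\log(\Lambda_2+2k)}-O(k).$$
*Hence its leakage is at least $(1-2\varepsilon-o(1))\,k\log k$. Plain iteration is error-free and has leakage at most $k\log(k+1)$.*

This applies in particular to every sound and complete argument game that two contexts use to determine their statuses.

## Arbitrary Topologies

For a context with many feedback imports, the number of routings determines the leakage of cheap protocols, provided it has only polynomially many feedback exports.

**Theorem 3.** *Fix a basic class, a topology, and a context $i$ with $k$ feedback imports.*

1. *Some error-free protocol of cost $O(K^2)$ with a referee has $\Lambda_i\le\log|\mathcal R_i|$.*
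2. *Fix $a\ge1$, $0<\delta<1$ and $\varepsilon<1/2$, and let $k$ be sufficiently large. If $i$ has at most $k^a$ feedback exports, then every protocol with error $\varepsilon$ and cost at most $2^{k^{1-\delta}}$ has $\Lambda_i=\Omega(\log|\mathcal R_i|)$. The constant depends only on $a,\delta,\varepsilon$.*

**Example 3.** Let $i$ be the centre of a star with $k/d$ other contexts, each joined to $i$ by $d$ links in both directions. Then $|\mathcal R_i|=(d+1)^k$. The least leakage to the centre at cost $k^4$ is $\Theta(k\log(d+1))$.

We can now say when the requirements from the introduction are compatible. Here the upper bound needs no restriction on the programs.

**Theorem 4.** *Let $\kappa$ be the largest number of feedback imports of a context in a given topology.*

1. *For the class of all systems there is an error-free protocol with leakage zero and cost $6^\kappa K^{O(1)}$. It needs no referee if there are at least three contexts.*
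2. *If $\kappa\ge2$, every protocol with error $\varepsilon$ and leakage $\Lambda$ has cost at least $2^{(1-2\varepsilon)\kappa-\Lambda}/\kappa^{O(1)}$, even for a basic class.*

*Thus a family of topologies has error-free protocols with a referee, zero leakage and cost polynomial in $K$ iff $\kappa=O(\log K)$.*

## Computationally Bounded Contexts

Leakage counts information whether or not it can be extracted efficiently. We now identify the cryptographic assumption needed to escape the lower bounds.

Let $\lambda$ be a security parameter. Suppose that the two contexts of $T_k$ hold their maps $f_i$ as tables and run in time polynomial in $\lambda$ and the table size. A protocol is *computationally private* iff each view can be simulated from that context's table and output, up to computational indistinguishability. In *single-server PIR*, a client obtains a chosen bit of an $n$-bit database, and its choice is computationally hidden from the server. In both cases the parties follow the protocol, errors are negligible, and inputs have size polynomial in $\lambda$.

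**Theorem 5.** *For either basic class, the topologies $T_k$ have a computationally private two-party protocol on tables with communication $\mathrm{poly}(\lambda,k)$ iff there is single-server PIR with communication $\mathrm{poly}(\lambda,\log n)$.*

The "if" direction is an application of Naor and Nissim (2001). The converse rests on the observation that one cycle between two contexts already retrieves a random hidden entry of a database.

## Conclusion

Cycles prevent contexts from both communicating little and keeping the structure of their arguments private in the information-theoretic sense. For two contexts and either basic class, we determined the unavoidable leakage with its leading constant. For arbitrary systems, we characterized the topologies that allow zero leakage at polynomial cost.

The lower bounds apply to every protocol that handles all systems. The upper bounds of Theorems 1–3 are proved only for the basic classes. We do not know whether circular support combined with conflicts forces still more leakage.

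## Appendix: Proofs

### Proof of Lemma 1

Regard membership in In and in Out as separate Boolean variables. The equations (S1), (S2) and (S2′) are then monotone. Induction on the stages of a least solution shows that nothing becomes both In and Out, as long as this holds for the parameters.

We use Bekić's lemma (1984): the least solution of a monotone system can be found by eliminating a block of variables, replacing it by its least solution as a function of the others. In particular, the vulnerabilities of context $i$ have the statuses $W_i(z)$.

The arguments for a link are exactly its contextual arguments with the foreign leaves replaced by arguments for them. So for any statuses of the vulnerabilities, the values given by (S2) satisfy (S2′). This proves the first claim.

If support is acyclic, induction along support shows that (S2′) has only one solution for fixed statuses of the vulnerabilities. So (S2) can be replaced by (S2′) without changing the solutions. Eliminating the vulnerabilities gives the claim for non-circular systems.

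In a definite system all vulnerabilities are In. A link is then In iff it is derivable, and Out otherwise. The derivable links form the least set closed under the local derivations. ∎

### Proof of Proposition 1

Let $E$ be the set of feedback imports of $i$. For $\chi=\psi\circ\rho$ and $1\le j\le m$, put
$$S_j=\{e\in E:\chi(e)<j\}.$$
The chain $S_1\subseteq\dots\subseteq S_m$ determines $\chi$. Choose a set $\mathcal X$ of at least $N/(k+1)^m$ such maps that have the same sizes $s_j=|S_j|$. Note that $\log|\mathcal X|\le k\log(m+1)\le k^2$.

**The systems.** Each link $e$ carries its own atom $x_e$, and its owner has auxiliary atoms $y_e$ and $n_e$.

- For the definite class, the owner has the rule $y_e\Rightarrow x_e$.
- For the non-circular class, it has the rules ${\sim}y_e\Rightarrow n_e$ and ${\sim}n_e\Rightarrow x_e$. Every conflict is between an argument for an atom and the default negation of that atom, and the strategy defeats this default literal. No link supports another.

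All further rules are definite, and no rule is ever defeated. In both cases $x_e$ is In iff $y_e$ is derivable from the entering links that are In. By Lemma 1, the same links are In in the two versions.

For each $\chi\in\mathcal X$, fix a routing with $\psi\circ\rho=\chi$ and its walks. The contexts other than $i$ get the rule $x_e\Rightarrow y_{e'}$ whenever $e'$ follows $e$ on one of these walks. They also get the fact $\Rightarrow y_e$ for each $e\in E$ with $\chi(e)=0$. Walks with different first links are disjoint, so an import $e$ with $\rho(e)\ne0$ is derived exactly when $\rho(e)$ is. These programs determine $\chi$.

Context $i$ holds a function $h:2^E\to\{0,1\}$. Define monotone functions $\varphi_j$ by
$$\varphi_j(S)=1\iff |S|>s_j,\ \text{ or }\ |S|=s_j\text{ and }h(S)=1 .$$
For each feedback export $e$, context $i$ derives $y_e$ iff $\varphi_{\psi(e)}(S)=1$, where $S$ is the set of feedback imports that are In. There are no other rules for the atoms $y_e$. The system has two properties.

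**(a)** If $h(S_j)=1$ for all $j$, then all of $E$ is In. Indeed, $S_1$ is derived from facts, and once $S_j$ is derived, $\varphi_j$ releases the imports with $\chi(e)=j$.

**(b)** If $h(S_j)=0$, then no import in $E\setminus S_j$ is In. Indeed, $\varphi_l(S_j)=0$ for every $l\ge j$, so the iteration never leaves $S_j$.

**The distribution.** Put
$$q=\lceil3\log k\rceil,\qquad p=2^{-q},\qquad \gamma=k^{-2},\qquad t=\left\lceil\frac{(B+1)k^2}{(\gamma p)^2}\right\rceil .$$
Then $t\le B\,k^{O(1)}$. Identify the subsets of $E$ with distinct elements of the field with $2^{2k}$ elements. Let $w$ be a uniformly random polynomial of degree less than $t$ over this field. Put $h(S)=0$ iff the first $q$ bits of $w(S)$ are zero. Any $t$ values of $h$ are independent, and each is $0$ with probability $p$. Choose $\chi\in\mathcal X$ uniformly and independently of $w$.

The function $h$ has a Boolean circuit of size $t\,k^{O(1)}$. We use the slice construction of Berkowitz (1982). Push the negations to the inputs, and replace "$e\notin S$" by "$|S\setminus\{e\}|\ge s_j$". The resulting monotone circuit agrees with $h$ on sets of size $s_j$. Together with two threshold circuits it computes $\varphi_j$. Writing the gates as definite rules gives programs of size $B\,K^{O(1)}$.

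**A transcript checks few entries.** Let $\alpha=1$ if context $i$ outputs that all of $E$ is In, and $\alpha=0$ otherwise. Put $M=(M_i,\alpha)$. Then $I(M;w)\le B+1$.

Merge the referee and all other contexts into one party, and regard $\alpha$ as a last message of $i$. Given the string handed to $i$ in advance, the two parties have independent randomness. As in any two-party protocol, $\Pr[M=\tau\mid w,\chi]$ is therefore a function of $(w,\tau)$ times a function of $(\chi,\tau)$. Hence $w$ and $\chi$ are independent given $M$.

For each value $\tau$ of $M$, define
$$L_\tau=\{S\subseteq E:\ \Pr[h(S)=0\mid M=\tau]<(1-\gamma)p\}.$$
Let $D_\tau$ be the relative entropy of the distribution of $w$ given $M=\tau$ with respect to its prior distribution.

Suppose that $L_\tau$ contains $t$ sets. The values of $h$ on them are independent under the prior, so $D_\tau$ is at least the sum of their individual relative entropies. By Pinsker's inequality, $D_\tau\ge t(\gamma p)^2$. Since $\mathbb E D_M=I(M;w)$, Markov's inequality gives
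$$\Pr[\,|L_M|\ge t\,]\le k^{-2}.\tag{1}$$

**The relevant entries are checked.** Fix $\chi$ and an index $j$ with $s_j<k$. By (b), the event that $\alpha=1$ and $h(S_j)=0$ is an error. Using the conditional independence of $w$ and $\chi$,
$$p\varepsilon\ \ge\ \Pr[\alpha=1,\ h(S_j)=0\mid\chi]\ \ge\ (1-\gamma)\,p\,\Pr[\alpha=1,\ S_j\notin L_M\mid\chi].$$
By (a), $\Pr[\alpha=0\mid\chi]\le\varepsilon+mp$. Since $\varepsilon/(1-\gamma)\le\varepsilon+\gamma$ and $mp\le k^{-2}$, we obtain
$$\Pr[S_j\notin L_M\mid\chi]\le2\varepsilon+2k^{-2}.\tag{2}$$

**The remaining uncertainty.** Let $\pi_j(\chi)$ be the prior probability of $S_j$ given $S_1,\dots,S_{j-1}$, and put $\ell_j(\chi)=-\log\pi_j(\chi)$. Then $\sum_j\ell_j(\chi)=\log|\mathcal X|$. Moreover, $\ell_j=0$ when $s_j=k$. Define
$$Q_\tau(\chi)=\prod_{j=1}^m\left(\frac{\mathbf 1[S_j\in L_\tau\text{ and }|L_\tau|<t]}{2t}+\frac{\pi_j(\chi)}2\right).$$
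For fixed $S_1,\dots,S_{j-1}$, the $j$th factor sums to at most $1$ over $S_j$. So $\sum_\chi Q_\tau(\chi)\le1$, and Gibbs' inequality gives $H(\chi\mid M)\le\mathbb E[-\log Q_M(\chi)]$. Also
$$-\log Q_\tau(\chi)\le m\log(2t)+\sum_j\mathbf 1[S_j\notin L_\tau]\,\ell_j(\chi)+\mathbf 1[|L_\tau|\ge t]\log|\mathcal X| .$$
Inequality (2) holds for each fixed $\chi$. Together with (1) it yields
$$H(\chi\mid M)\le m\log(2t)+2\varepsilon\log|\mathcal X|+3.\tag{3}$$

The links that enter $i$ and are not in $E$ have constant statuses. By (a), $H(Y_i)\le1+mp\cdot k\log3\le2$. Since $M$ is a function of the view,
$$\Lambda_i\ \ge\ H(\chi\mid P_i,Y_i)-H(\chi\mid M)\ \ge\ (1-2\varepsilon)\log|\mathcal X|-m\log(2t)-5 .$$
The bounds on $|\mathcal X|$ and $t$ complete the proof. ∎

### Proof of Theorem 1

**1.** In $T_k$, every map that sends each import to an export or to $0$ is a routing. Take $m=\lfloor r\rfloor$ and a surjective $\psi$. Then $N=(m+1)^k\ge r^k$. Apply Proposition 1 with $B=C$. Since $C\ge k$, the subtracted term is $O(m\log C)=O(k)$.

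**2.** Process the strongly connected components in a fixed topological order. When a component is finished, the final statuses of the links leaving it are passed to their recipients through the referee. These belong to the recipients' outputs. It remains to treat the links inside one component.

For each context, with its own $k$ and $r$, put
$$x=\frac{\log C}{20\log r},\qquad d=\lceil x\rceil .$$
The context has a *checkpoint*, which is an assignment to its feedback imports and is initially all $\bot$. It sends the referee the values of $f_i$ on all assignments obtained from the checkpoint by deciding fewer than $d$ further links.

The referee keeps an assignment $z$, initially all $\bot$. It repeatedly chooses one undecided link whose owner's table gives a decided value at $z$, and sets the link to that value. As soon as $d$ imports of a context have been decided since its checkpoint, the referee sends that context its current imports as a new checkpoint. The context replies with a new table. When no link can be decided, every context is told its final imports.

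By monotonicity, $z$ stays below both $f(z)$ and the least fixed point. At the end $z=f(z)$, so the protocol is correct by Lemma 1.

Put $n=r\log C\ge k$. The number of entries in a table is at most
$$\sum_{j\le x}\binom kj2^j\le\Big(\frac{2en}x\Big)^x=(40e\,r\log r)^x\le r^{5x}=C^{1/4},$$
where we used $r\ge4$. A context sends at most $K+1$ tables with $O(K)$ bits per entry. So the cost is $O(K^2C^{1/4})$, which is at most $C$ for a suitable $c$.

A context receives at most $k/d\le20r\log r$ new checkpoints. Given $P_i$ and $Y_i$, its view is determined by naming, for each feedback import, the first checkpoint in which it is decided, if any. There are at most $(20r\log r+1)^k$ possibilities. Taking the logarithm gives the bound. ∎

### Proof of Theorem 2

Here $M_1$ consists of the public coins and the messages, so it is part of $Z_2$. For independent $P_1$ and $P_2$,
$$I(M_1;P_1)\le I(M_1;P_1\mid P_2)\le I(Z_2;P_1\mid P_2,Y_2)+H(Y_2)\le\Lambda_2+2k .$$
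So context 1 discloses at most $B=\Lambda_2+2k$ bits. If $B>2^k$, the claimed inequality is trivial. Otherwise the proof of Theorem 1(1) applies with $B$ in place of $C$. If $\Lambda_2\le k\log k$, then $\log B=O(\log k)$, which gives the second claim.

For the upper bound, start with $v_0=\bot$. In round $j=1,\dots,k+1$, context 1 sends $u_j=f_1(v_{j-1})$ and context 2 sends $v_j=f_2(u_j)$. The sequence $v_j$ increases at most $k$ times and is constant after its first repetition. So the last round gives the least fixed point. Given its own program and output, a context's view is determined by the rounds in which its imports are decided. There are at most $(k+1)^k$ possibilities. ∎

### Proof of Theorem 3

**1.** Process the components as before. The referee decides one link at a time and queries a context whenever its imports change. In the component of $i$, it postpones the queries to $i$ as follows.

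In phase $0$, the exports of $i$ stay at $\bot$ and the other contexts are iterated until they are stable. Each later phase begins by telling $i$ its current imports and recording its newly decided exports. The other contexts are then iterated until they are stable again. The process stops when $i$ decides no new export. It computes the least fixed point at cost $O(K^2)$.

Consider a link decided in a phase other than $0$, whose owner is $j\ne i$. Context $j$ was stable before the phase. Hence some link entering $j$ was decided earlier in the same phase, and we choose one such link as the parent. Following parents leads to an export of $i$ decided at the start of the phase.

For an import $e$ of $i$, let $\rho(e)$ be this export. Put $\rho(e)=0$ if $e$ is decided in phase $0$ or never. Every link has at most one parent, so $\rho$ is a routing.

The view of $i$ can be reconstructed from $P_i$, $Y_i$ and $\rho$. Phase $0$ decides the imports with $\rho(e)=0$ and $Y_i(e)\ne\bot$. In each later phase, $f_i$ gives the new exports, $\rho$ gives the new imports, and $Y_i$ gives their values. Hence $\Lambda_i\le\log|\mathcal R_i|$.

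**2.** Put $m=\lceil k^{\delta/2}\rceil$ and $b=\lceil2a/\delta\rceil$. Since $m^b\ge k^a$, we can label the feedback exports by distinct words in $\{1,\dots,m\}^b$. Let $\psi_l$ read the $l$th letter. A routing $\rho$ is determined by $\psi_1\circ\rho,\dots,\psi_b\circ\rho$. So one of the maps $\psi_l$ has $N\ge|\mathcal R_i|^{1/b}$. Proposition 1 gives
$$\Lambda_i\ge\frac{1-2\varepsilon}{b}\log|\mathcal R_i|-O(k^{1-\delta/2}).$$
The claim follows from $\log|\mathcal R_i|\ge k$. ∎

### Proof of Theorem 4

**1.** The equations of a component involve only that component and earlier ones. So we can again process the components in topological order.

Let $z$ assign statuses to the feedback imports of context $i$, and let $X$ be a set of these imports. Its other imports have their final statuses. The context tabulates two sets of feedback exports.

- $g_i(z,X)$ contains those having a contextual argument whose vulnerabilities are In under $W_i(z)$, whose feedback leaves are in $X$, and whose other foreign leaves are In.
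- $g'_i(z,X)$ is defined in the same way, with "not Out" in place of "In".

Each table has at most $3^\kappa2^\kappa$ entries.

Fix an assignment $z$ to the links of the component. The links that (S2) makes In, from the statuses $W_i(z)$, form the least set closed under all $g_i(z,\cdot)$. The links that it does not make Out form the least set closed under all $g'_i(z,\cdot)$. This defines a monotone map on assignments. By Bekić's lemma, its least fixed point gives the statuses.

A referee who receives the tables can therefore return to each context exactly its output. By Lemma 1, the contexts then compute and send the statuses of the links leaving the component. Nothing leaks.

The referee's computation takes $K^{O(1)}$ table look-ups, so it has a circuit of size $6^\kappa K^{O(1)}$. By Ben-Or, Goldwasser, and Wigderson (1988), three or more parties that follow the protocol can evaluate a circuit without error so that the distribution of each single view depends only on that party's input and output. The communication is the circuit size times a polynomial in the number of parties. Applying this to each component removes the referee.

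**2.** Apply Proposition 1 to a context with $\kappa$ feedback imports, with $m=1$ and $B$ equal to the cost. Then $N=2^\kappa$, so $\Lambda\ge(1-2\varepsilon)\kappa-\log B-O(\log\kappa)$. ∎

### Proof of Theorem 5

We use three published results.

- Single-server PIR can be converted, with overhead polynomial in $\lambda$ and $\log n$, into a scheme in which the client learns only the requested entry (Di Crescenzo, Malkin, and Ostrovsky 2000).
- With such a scheme of communication $\mathrm{poly}(\lambda,\log n)$, two parties can privately evaluate a circuit that has look-up gates for their private tables. The communication is polynomial in $\lambda$, the number of gates, and the lengths of addresses and entries (Naor and Nissim 2001).
- In *random-index PIR*, the client obtains a uniformly random index, hidden from the server, together with its entry. Such a scheme yields PIR with $O(\log n)$ invocations on databases of at most $n$ bits and $O(\log^2n)$ further bits (Gentry et al. 2021).

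The iteration in the proof of Theorem 2 consists of $2k+2$ look-ups, with addresses and entries of $O(k)$ bits. So the first two results give the "if" direction.

For the converse, let the server hold $D\in\{0,1\}^n$. Take $k=2(\lceil\log n\rceil+1)$, and encode the pairs $(j,b)$ of an index and a bit as distinct sets $S(j,b)$ of $k/2$ imports. Use the systems from the proof of Proposition 1 on $T_k$, with $m=1$ and $s_1=k/2$.

The server plays context 1, with $h(S)=1$ iff $S=S(j,D_j)$ for some $j$. The client chooses $(j,b)$ uniformly and plays context 2 with $S_1=S(j,b)$. Both tables can be computed in time polynomial in $n$.

By (a) and (b), all links are In if $b=D_j$. Otherwise no link entering the client is In, and the client tries again with a fresh pair. Each attempt succeeds with probability $1/2$, so $\lambda$ attempts suffice except with negligible probability.

In the successful attempt, $j$ is uniform and independent of the earlier attempts, and the client learns $D_j$. The server's table and output in this attempt do not depend on $j$. By computational privacy, its view is indistinguishable from one that is independent of $j$. This is random-index PIR with communication $\mathrm{poly}(\lambda,\log n)$, and the third result completes the proof. ∎

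## References

Ada, A.; Chattopadhyay, A.; Cook, S.; Fontes, L.; Koucký, M.; and Pitassi, T. 2014. The hardness of being private. *ACM Transactions on Computation Theory* 6(1).

Baláž, M.; Frtús, J.; and Homola, M. 2013. Conflict resolution in structured argumentation. In *Proceedings of LPAR-19*.

Bar-Yehuda, R.; Chor, B.; Kushilevitz, E.; and Orlitsky, A. 1993. Privacy, additional information, and communication. *IEEE Transactions on Information Theory* 39(6).

Bekić, H. 1984. Definable operations in general algebras, and the theory of automata and flowcharts. In *Programming Languages and Their Definition*, LNCS 177.

Ben-Or, M.; Goldwasser, S.; and Wigderson, A. 1988. Completeness theorems for non-cryptographic fault-tolerant distributed computation. In *Proceedings of STOC*.

Berkowitz, S. J. 1982. On some relationships between monotone and non-monotone circuit complexity. Technical report, University of Toronto.

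Bikakis, A., and Antoniou, G. 2010. Defeasible contextual reasoning with arguments in ambient intelligence. *IEEE Transactions on Knowledge and Data Engineering* 22(11).

Chor, B.; Goldreich, O.; Kushilevitz, E.; and Sudan, M. 1998. Private information retrieval. *Journal of the ACM* 45(6).

Damgård, I.; Larsen, K. G.; and Nielsen, J. B. 2019. Communication lower bounds for statistically secure MPC, with or without preprocessing. In *Proceedings of CRYPTO*.

Di Crescenzo, G.; Malkin, T.; and Ostrovsky, R. 2000. Single database private information retrieval implies oblivious transfer. In *Proceedings of EUROCRYPT*.

Dung, P. M. 1995. On the acceptability of arguments and its fundamental role in nonmonotonic reasoning, logic programming and n-person games. *Artificial Intelligence* 77(2).

Faber, W. 2012. Privacy preservation using multi-context systems and default logic. In *Correct Reasoning*, LNCS 7265.

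Frtús, J. 2014. Credulous and skeptical argument games for complete semantics in conflict resolution based argumentation. arXiv:1404.6883.

Gentry, C.; Halevi, S.; Magri, B.; Nielsen, J. B.; and Yakoubov, S. 2021. Random-index PIR and applications. In *Proceedings of TCC*.

Jain, R.; Radhakrishnan, J.; and Sen, P. 2002. Privacy and interaction in quantum communication complexity and a theorem about the relative entropy of quantum states. In *Proceedings of FOCS*.

Kushilevitz, E. 1992. Privacy and communication complexity. *SIAM Journal on Discrete Mathematics* 5(2).

Léauté, T., and Faltings, B. 2013. Protecting privacy through distributed computation in multi-agent decision making. *Journal of Artificial Intelligence Research* 47.

Naor, M., and Nissim, K. 2001. Communication preserving protocols for secure function evaluation. In *Proceedings of STOC*.

Thimm, M., and Kern-Isberner, G. 2008. A distributed argumentation framework using defeasible logic programming. In *Proceedings of COMMA*.
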